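\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts,enumerate}
\usepackage{cite}

\def\la{\lambda}
\def\La{\Lambda}
\def\ve{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\title{How Much Unreturned Influence Can Consensus Algorithms Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Reciprocity leads a persistently connected network to consensus even when influence is returned late, provided that the amount awaiting return stays bounded. We ask how fast this amount, the \emph{debt}, may grow. Consider continuous-time averaging with bounded weights and bounded communication delays on a connected graph with $n$ nodes and $m$ links, and divide time into rounds, each of which provides strong connectivity. We prove that consensus holds if the debt on each link after $p$ rounds is at most $(2/m)\ln p+O(1)$. Conversely, on every such graph that contains a cycle, and for every $c>2/(m-n+1)$, we construct weights with debt at most $c\ln p+O(1)$ for which almost no solution converges, with or without delays. The two constants agree asymptotically whenever the average degree tends to infinity, whatever the shape of the graph. For the complete graph, both are asymptotic to $4/n^2$. We also show that, for type-symmetric equations, the bound on integrated weights in the delay robustness theorem of Proskurnikov and Calafiore can be relaxed to growth of order $n^{-2}\ln p$, and that this order is optimal for $n\geq3$.
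\end{abstract}

\section{Introduction}

Iterative averaging is the basic mechanism by which autonomous agents reach agreement. In continuous time, and with delayed communication, the values $x_1,\ldots,x_n$ of the agents obey
\be\label{eq.sys}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\bigl(x_j(t-h_{ij}(t))-x_i(t)\bigr),
\ee
where $a_{ij}(t)\geq0$ measures the influence of agent $j$ on agent $i$. One says that \emph{consensus} holds if the components of every solution tend to a common limit.

When the network is not connected uniformly in time, as it is in~\cite{Moreau}, consensus is usually derived from \emph{reciprocity}. Hendrickx and Tsitsiklis~\cite{HT} treated undelayed systems with $a_{ij}(t)\leq Ka_{ji}(t)$, and more generally with such a balance across every cut. Martin and Hendrickx~\cite{MH} showed that balance is needed only after integration over consecutive time windows. Proskurnikov and Calafiore~\cite{PC} proved that the pairwise form of this condition, non-instantaneous type-symmetry, gives consensus in persistently connected networks under arbitrary bounded delays; see also~\cite{PCj}.

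Both~\cite{MH} and~\cite{PC} assume that the integral of a weight over a window never exceeds a constant $M$. This caps the influence that one agent can exert on another before being influenced in return. A constant cap also appears in the approximate reciprocity of Parasnis, Franceschetti and Touri~\cite{PFT}. Some restriction is necessary. In the three-agent example of~\cite[Section~III-B]{MH}, one agent shuttles between two others, and convergence fails when the window integrals $M_p$ make $\sum_pe^{-M_p}$ small enough. The example does not tell us whether slower growth is always harmless, or how the answer depends on the network.

Series tests are known for other growing parameters. Lorenz~\cite{Lorenz} allowed slowly growing intercommunication intervals in discrete time. Martin and Girard~\cite{MG} measured time in rounds of connectivity and proved undelayed consensus when the \emph{instantaneous} ratios $K_p$ across cuts satisfy $\sum_pK_p^{-\lfloor n/2\rfloor}=\infty$. We borrow their way of measuring time. Their test does not apply once some cut carries influence in one direction only.

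In this paper, we measure the unreturned influence on a link by its \emph{debt}. Let the agents interact along a connected graph with $m$ links, with bounded weights and delays, and let $D_p$ bound the debts in the first $p$ rounds. We prove that consensus holds if $\sum_pe^{-mD_p/2}=\infty$. Our main result is a nearly matching construction: on \emph{every} connected graph with a cycle, convergence can fail as soon as $D_p$ is non-decreasing and $\sum_pe^{-(m-n+1)D_p/2}<\infty$. On graphs of large average degree, the tolerable growth is therefore determined to first order by the number of links. Diameter, expansion and the delay bound play no role at this order, and denser networks tolerate less debt per link.

The construction stores two different values in the network and protects each of them with about half of the links. In a complete graph, no fixed division into two camps provides that many: two equal camps contain only about a quarter of the links each. Instead, the two values move through the network past each other, following a recursive schedule reminiscent of the Tower of Hanoi.

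\section{Preliminaries}

Throughout, $G=(V,E)$ is a connected undirected graph with $V=\{1,\ldots,n\}$, $n\geq2$, and $m=|E|$ links. A nonempty set $S\subseteq V$ is \emph{connected} if it induces a connected subgraph. We write $e(S)$ for the number of links inside $S$, $\deg_Sv$ for the number of neighbors of $v$ in $S$, and $S\pm v$ for $S$ with $v$ added or removed. For a real number $z$, let $z^{\pm}=\max(\pm z,0)$; for vectors this is meant entrywise. The indicator of a condition is $\chi\{\cdot\}$.

\subsection{Weights, rounds and debts}

The weights $A(t)=(a_{ij}(t))$ are measurable, satisfy $0\leq a_{ij}\leq\bar a<\infty$, and vanish unless $\{i,j\}\in E$.

\begin{defn}\label{def.rounds}
As in~\cite{PC}, $A(\cdot)$ is \emph{repeatedly strongly connected} if there are $\ve>0$ and instants $0=t_0<t_1<\ldots$ such that, for each $p$, the arcs $(j,i)$ with $\int_{t_p}^{t_{p+1}}a_{ij}\,dt\geq\ve$ form a strongly connected graph on $V$. We call $[t_p,t_{p+1})$ \emph{round} $p$.
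\end{defn}

Rounds exist exactly when the arcs with $\int_0^\infty a_{ij}\,dt=\infty$ form a strongly connected graph. Each round lasts at least $\ve/\bar a$. No upper bound is placed on its length or on the integrals over it.

\begin{defn}
Fix $K\geq1$. The \emph{debt} up to time $t$ is
\[
D(t)=\max_{i,j}\;\max_{0\leq s\leq s'\leq t}\int_s^{s'}\bigl(a_{ij}(r)-Ka_{ji}(r)\bigr)\,dr.
\]
\end{defn}

The function $D$ is nonnegative and non-decreasing. It vanishes under instantaneous type-symmetry $a_{ij}\leq Ka_{ji}$.

\begin{defn}
We say that $A(\cdot)$ is \emph{type-symmetric over windows} if each link $\{i,j\}$ has a partition of $[0,\infty)$ into a sequence of consecutive bounded intervals $I$, its windows, on which
\[
K^{-1}\int_Ia_{ji}\,dt\leq\int_Ia_{ij}\,dt\leq K\int_Ia_{ji}\,dt.
\]
We then denote by $M_p$ the largest integral of a weight over one of its windows that meets $[0,t_p]$.
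\end{defn}

The condition used in~\cite{PC} is the case where all links have the same windows and $\sup_pM_p<\infty$. Any interval consists of whole windows, which add nothing to the debt, and at most two incomplete ones. Hence
\be\label{eq.DM}
D(t_p)\leq2M_p.
\ee

\subsection{The delay equation}

The delays are measurable, with $0\leq h_{ij}\leq\bar h<\infty$. A solution of~\eqref{eq.sys} is bounded and Borel on $[-\bar h,0]$, is locally absolutely continuous on $[0,\infty)$, and satisfies~\eqref{eq.sys} for almost all $t\geq0$. Put
\[
\La(t)=\max_i\sup_{[t-\bar h,t]}x_i,\qquad
\la(t)=\min_i\inf_{[t-\bar h,t]}x_i,
\]
and let $\omega=\La-\la$. We use one known fact.

\begin{prop}\label{prop.mono}
(\cite[Proposition~1]{PC}.) Along every solution of~\eqref{eq.sys}, $\La$ does not increase and $\la$ does not decrease.
\end{prop}

Consensus therefore follows once $\omega(t)\to0$. The constant $\theta=e^{-(n-1)\bar a\bar h}$ will be used repeatedly.

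\section{Main results}

We begin with the growth of debt that is always tolerated.

\begin{thm}\label{thm.suff}
Let $A(\cdot)$ be repeatedly strongly connected, and suppose that, for some $K\geq1$,
\be\label{eq.series}
\sum_{p=0}^\infty e^{-mD(t_p)/2}=\infty.
\ee
Then~\eqref{eq.sys} reaches consensus for all bounded delays.
\end{thm}

The next theorem shows how little room for improvement is left.

\begin{thm}\label{thm.example}
Suppose that one of the following holds:
\begin{enumerate}[a)]
\item $G$ contains a cycle, and $\kappa=\lceil(m-n+1)/2\rceil$;
\item $G$ is the union of two connected subgraphs with $m/2$ links each and exactly one common node, and $\kappa=m/2$.
\end{enumerate}
Let $\bar h\geq0$, and let $0<D_0\leq D_1\leq\ldots$ satisfy
\be\label{eq.conv}
\sum_{p=0}^\infty e^{-\kappa D_p}<\infty.
\ee
Then there are repeatedly strongly connected weights on $G$, taking values in $\{0,1\}$, such that $D(t_p)\leq D_p$ for all $p$, with $K=1$, and the following holds. For all delays bounded by $\bar h$, including zero delays, a solution of~\eqref{eq.sys} has no limit unless $x(0)$ lies in a fixed proper linear subspace of $\mathbb R^n$.
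\end{thm}

For the graphs in case b), the test~\eqref{eq.series} is thus exact in the worst case. The smallest of them is the path on three nodes, where the construction is essentially the example of~\cite{MH}.

Fix $K\geq1$ and $\bar h\geq0$. Call $c\geq0$ \emph{tolerable} for $G$ if repeated strong connectivity and the bound $D(t_p)\leq c\ln p+O(1)$ always imply consensus. Increasing $K$ does not increase the debt, so the two theorems, with $D_p=c\ln(p+2)$, give the following.

\begin{cor}\label{cor.debt}
Let $G$ contain a cycle. For all $K$ and $\bar h$, the supremum $c^*$ of the tolerable constants satisfies
\[
\frac2m\leq c^*\leq\frac2{m-n+1}.
\]
Hence $mc^*\to2$ along any sequence of graphs with $m/n\to\infty$. For the complete graph with $n\geq3$,
\[
\frac4{n(n-1)}\leq c^*\leq\frac4{(n-1)(n-2)}.
\]
\end{cor}

We now return to the window integrals bounded in~\cite{MH,PC}.

\begin{cor}\label{cor.windows}
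Consider weights that are repeatedly strongly connected and type-symmetric over windows, with $M_p\leq c\ln p+O(1)$.
\begin{enumerate}[i)]
\item If $c\leq1/m$, consensus holds for all bounded delays.
\item If $G$ contains a cycle and $c>1/(m-n+1)$, convergence can fail, with $K=2$ and windows that depend on the link.
\item If $G$ is complete, $n\geq3$ and $c>1/\lfloor m/3\rfloor$, convergence can fail, with $K=1$ and the same windows for all links.
\end{enumerate}
The examples in ii) and iii) exist for every $\bar h\geq0$.
\end{cor}

For equations, the case $c=0$ of statement i) contains~\cite[Theorem~1(i)]{PC}. Statements i) and iii) show that the constant $M$ of that theorem can be replaced by $2\ln p/(n(n-1))$, and that this order is optimal in both $p$ and $n$.

\begin{rem}
The theorem of~\cite{PC} also covers the inequalities obtained by writing $\leq$ in~\eqref{eq.sys}. For these, no unbounded growth is allowed, already with two agents and no delays. Given $D_p\uparrow\infty$, select infinitely many rounds over which $e^{-D_p}$ is summable. In the other rounds, keep $x_1=x_2$ constant and use symmetric weights. In a selected round, first lower $x_2$ by $1$ while all weights vanish. Then set $a_{21}=1$ for time $D_p$, and afterwards $a_{12}=1$ for time $D_p$. Finally, lower $x_1$ to $x_2$. The common value drops by $e^{-D_p}$, so the solution is bounded, but it has no limit.
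\end{rem}

\begin{rem}
Two gaps remain. We do not locate the exact exponent between $(m-n+1)/2$ and $m/2$, which matters for sparse graphs. For common windows on the complete graph, the constants in i) and iii) differ by a factor tending to $3$. Also, the schedule in Theorem~\ref{thm.example} is a worst case. Its number of switches per round depends only on $G$, but may be very large.
\end{rem}

\section{Technical propositions}

Lemmas~\ref{lem.mass} and~\ref{lem.contr} lead to Theorem~\ref{thm.suff}, and Lemmas~\ref{lem.one} and~\ref{lem.two} lead to Theorem~\ref{thm.example}. All four are proved in Section~\ref{sec.proofs}.

\subsection{Two masses moving backward in time}

Fix $T>0$ and distinct agents $u,v$. Let $\eta\in\mathbb R^n$ have $\eta_u=1$, $\eta_v=-1$ and zeros elsewhere. For $s\in[0,T]$, put
\[
b_{ij}(s)=a_{ij}(T-s),\qquad \tau_{ij}(s)=s+h_{ij}(T-s),
\]
and $\beta_i=\sum_jb_{ij}$. For a bounded measurable $f$, define
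\[
(\mathcal Af)_j(s)=\sum_i\int_0^sb_{ij}(r)f_i(r)\chi\{\tau_{ij}(r)\leq s\}\,dr.
\]
The linear Volterra equation
\be\label{eq.mu}
\mu_j(s)=\eta_j+(\mathcal A\mu)_j(s)-\int_0^s\beta_j\mu_j\,dr
\ee
has a bounded kernel, and hence a unique bounded measurable solution. Introduce
\[
\begin{aligned}
\phi_j(s)&=\eta_j^++(\mathcal A\mu^+)_j(s)-\int_0^s\beta_j\mu_j^+\,dr,\\
\Phi_j(s)&=\eta_j^++\int_0^s\Bigl(\sum_ib_{ij}\mu_i^+-\beta_j\mu_j^+\Bigr)dr.
\end{aligned}
\]
Define $\psi_j,\Psi_j$ in the same way from $\eta^-,\mu^-$, and let $z_j=\min(\phi_j,\psi_j)$. Since $\mu=\phi-\psi$,
\be\label{eq.parts}
\mu_j^+=\phi_j-z_j,\qquad\mu_j^-=\psi_j-z_j.
\ee
Also, $\sum_j\Phi_j=\sum_j\Psi_j=1$.

This is a version of the classical coupling argument~\cite{Lindvall}. Two unit masses start at $u$ and $v$, and whatever parts of them meet are frozen. The amount of the first mass at node $j$ is $\phi_j$, the frozen amount is $z_j$, and $\Phi_j$ also counts what is in transit to $j$.

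\begin{lem}\label{lem.mass}
For all $j$ and $s\in[0,T]$:
\begin{enumerate}[i)]
\item $0\leq\phi_j\leq\Phi_j$ and $0\leq\psi_j\leq\Psi_j$;
\item $\phi_j(s)\geq\theta\Phi_j(s-\bar h)$ and $\psi_j(s)\geq\theta\Psi_j(s-\bar h)$ if $s\geq\bar h$;
\item every solution of~\eqref{eq.sys} satisfies
\[
x_u(T)-x_v(T)\leq\Bigl(1-\sum_jz_j(s)\Bigr)\omega(T-s).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem.contr}
Let $A(\cdot)$ be repeatedly strongly connected. There are an integer $N$ and a number $\gamma_0\in(0,1)$, depending only on $n,m,K,\ve,\bar a,\bar h$, such that for every solution and every $p$
\[
\omega(t_{p+N})\leq\bigl(1-\gamma_0e^{-mD(t_{p+N})/2}\bigr)\omega(t_p).
\]
\end{lem}

The factor $1/2$ arises because a node emits only one of the two masses at any moment. The debt of a link can drain either mass from a set of nodes, but it cannot drain both at once.

\subsection{A game with turns}

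A \emph{position} assigns to every agent $i$ two nonnegative integers, a red label $\rho_i$ and a blue label $\sigma_i$. It also specifies, for every link, which endpoint has the \emph{turn}. If $i$ has the turn on $\{i,j\}$, the \emph{move} $i\leftarrow j$ is legal. It passes the turn to $j$ and sets
\be\label{eq.move}
\rho_i:=\min(\rho_i+1,\rho_j),\qquad\sigma_i:=\min(\sigma_i+1,\sigma_j).
\ee
A \emph{program} is a fixed finite sequence of moves. It acts \emph{inside} $S$ if it uses only links inside $S$. The turns, the red labels and the blue labels evolve independently of one another.

A move will later become a pulse $a_{ij}=1$ of length $D$, and taking turns will keep the debt at most $D$. A red label $k$ will mean that the agent holds the red value up to an error $O(e^{-kD})$, and similarly for blue.

For a connected set $S$, let $\nu(S)=e(S)-|S|+1$. A pair of integers $(k,l)$ is \emph{admissible} for $S$ if either
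\[
k,l\geq1\quad\text{and}\quad k+l\leq\nu(S)+1,
\]
or $\min(k,l)\leq0$ and $\max(k,l)\leq e(S)$. Decreasing $k$ or $l$ preserves admissibility. For a single agent, only pairs with $k,l\leq0$ are admissible.

Suppose that $(k,l)$ is admissible for $S$, $k\geq1$, and $S-v$ is connected. Then
\begin{enumerate}[({A}1)]
\item if $l\geq1$, the pair $(k-\deg_Sv+1,l)$ is admissible for $S-v$;
\item the pair $(k-\deg_Sv,l)$ is admissible for $S-v$.
\end{enumerate}
Indeed, (A1) follows from $\nu(S-v)=\nu(S)-\deg_Sv+1$ when the new first entry is positive, and from $l\leq\nu(S)\leq e(S-v)$ otherwise. Property (A2) follows from (A1) if $l\geq1$, and from $e(S-v)=e(S)-\deg_Sv$ if $l\leq0$. The same statements hold with the roles of $k$ and $l$ exchanged.

An ordering of $S$ is \emph{proper} if all its tails are connected. Any agent can come last in a proper ordering: root a spanning tree at it and list the agents by decreasing depth.

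\begin{defn}
Let $(k,l)$ be admissible for $S$. A \emph{$(k,l)$-ladder} on $S$ is a proper ordering with demands assigned recursively. If $k,l\leq0$, there are no demands. Otherwise, the first agent $v$ is colored in one of two ways.
\begin{itemize}
\item Red, allowed if $k\geq1$. We demand $\rho_v\geq k$, and the other agents form a $(k-\deg_Sv,l)$-ladder.
\item Blue, allowed if $l\geq1$. We demand $\sigma_v\geq l$, and the other agents form a $(k,l-\deg_Sv)$-ladder.
\end{itemize}
A position \emph{satisfies} the ladder if all demands are met and, on every link inside $S$, the later agent has the turn.
\end{defn}

By (A2), any allowed choice can be continued, and the last agent is never colored. In particular, each proper ordering carries a \emph{red-first} ladder, in which red is chosen as long as it is allowed, and a \emph{blue-first} ladder.

\begin{lem}\label{lem.one}
Let $S$ be connected. In both cases below, a program achieves $\min_S\rho\geq k$ and leaves any prescribed turns inside $S$.
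\begin{enumerate}[i)]
\item \emph{Lifting.} Initially $\min_S\rho\geq k-1$, and some $w\in S$ has the turn on a link to an agent $v\notin S$ with $\rho_v\geq k$. The program acts inside $S$, except for one move $w\leftarrow v$.
\item \emph{Saturation.} The initial position satisfies a given $(k,l)$-ladder on $S$ with $l\leq0$. The program acts inside $S$.
\end{enumerate}
The same holds with the colors exchanged.
\end{lem}

The following lemma is the core of the construction.

\begin{lem}\label{lem.two}
Let $(k,l)$ be admissible for a connected set $S$, and let $L,L'$ be any two $(k,l)$-ladders on $S$. Then some program inside $S$ \emph{carries} $L$ to $L'$: it is legal from every position satisfying $L$ and ends in a position satisfying $L'$.
\end{lem}

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.mass}}

The bounds $\phi_j\leq\Phi_j$ and $\psi_j\leq\Psi_j$ follow from the definitions. Fix $s$ and consider, for $r\in[0,s]$, the absolutely continuous function
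\[
f(r)=\eta_j^++(\mathcal A\mu^+)_j(s)-\int_0^r\beta_j\mu_j^+\,d\xi.
\]
Since $(\mathcal A\mu^+)_j$ is nonnegative and non-decreasing, we have $f(0)\geq0$, $f\geq\phi_j$ and $f(s)=\phi_j(s)$. By~\eqref{eq.parts},
\be\label{eq.f}
\dot f=-\beta_j(\phi_j-z_j)\geq-\beta_jf+\beta_jz_j.
\ee
Hence $\phi_j(s)\geq-\int_0^s\beta_jz_j^-\,dr$, and the same holds for $\psi_j$. Thus $z_j^-(s)\leq\int_0^s\beta_jz_j^-\,dr$, and Gronwall's inequality gives $z_j\geq0$. This proves i).

Now~\eqref{eq.f} yields $f(s)\geq\theta f(s-\bar h)$. Since $\tau_{ij}(r)\leq s$ for $r\leq s-\bar h$, we have $f(s-\bar h)\geq\Phi_j(s-\bar h)$. This proves ii), the argument for $\psi_j$ being identical.

For iii), let $y(s)=x(T-s)$, so that
\be\label{eq.y}
\dot y_i=\beta_iy_i-\sum_jb_{ij}\,y_j(\tau_{ij}).
\ee
Multiply~\eqref{eq.mu} by $\dot y_j$ and integrate over $[0,s]$. Fubini's theorem gives
\[
\begin{aligned}
\int_0^s\mu_j\dot y_j\,dr={}&\mu_j(s)y_j(s)-\eta_jy_j(0)+\int_0^s\beta_j\mu_jy_j\,dr\\
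&-\sum_i\int_0^sb_{ij}\mu_i\,\chi\{\tau_{ij}\leq s\}\,y_j(\tau_{ij})\,dr.
\end{aligned}
\]
Summing over $j$ and using~\eqref{eq.y}, we obtain
\[
\begin{aligned}
x_u(T)&-x_v(T)=\sum_j\mu_j(s)y_j(s)\\
&+\sum_{i,j}\int_0^sb_{ij}\mu_i\,\chi\{\tau_{ij}>s\}\,y_j(\tau_{ij})\,dr.
\end{aligned}
\]
All values of $y$ on the right lie in $[\la(T-s),\La(T-s)]$. Their positive coefficients have total mass $\sum_j(\mu_j^++\Phi_j-\phi_j)=1-\sum_jz_j$, and so do their negative coefficients. This proves iii). $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.contr}}

Let $\ell=1+\lceil\bar a\bar h/\ve\rceil$, $T=t_{p+(n+1)\ell}$ and $D=D(T)$. For $0\leq k\leq n+1$, put $s_k=T-t_{p+(n+1-k)\ell}$. Any $\ell-1$ rounds last at least $\bar h$, so each interval $[s_k+\bar h,s_{k+1}]$ contains a whole round, read backward. Define
\[
\begin{gathered}
\vartheta=\frac{\theta^2}4e^{-mK\bar a\bar h},\qquad
\gamma=\vartheta\,\frac{1-e^{-(K+1)\ve}}{K+1},\\
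C=\frac{1+n/\ve}{\theta^2},\qquad
\delta=\left(\frac{\gamma^{n-1}e^{-mD}}{(1+C)(1+1/\theta)}\right)^{1/2}.
\end{gathered}
\]
Fix $u\neq v$. We claim that $z_j(s)>\delta$ for some $j$ and some $s\leq s_{n+1}$. Suppose instead that
\be\label{eq.small}
z_j(s)\leq\delta\quad\text{for all $j$ and all $s\in[0,s_{n+1}]$}.
\ee

\textbf{Step 1: the product of the masses.}
For nonempty $S\subseteq V$, let $\Phi_S=\sum_{j\in S}\Phi_j$, $\Psi_S=\sum_{j\in S}\Psi_j$ and
\[
W_S=(\Phi_S+\delta)(\Psi_S+\delta).
\]
With $I_k=\mu_k^+(\Psi_S+\delta)+\mu_k^-(\Phi_S+\delta)$, we have almost everywhere
\be\label{eq.W}
\dot W_S=\sum_{j\in S,\,i\notin S}(b_{ij}I_i-b_{ji}I_j).
\ee
If $j\in S$, then $\mu_j^+\leq\Phi_S$ and $\mu_j^-\leq\Psi_S$. At most one of $\mu_j^+,\mu_j^-$ is nonzero, so
\be\label{eq.out}
I_j\leq W_S.
\ee
If $i\notin S$, then $\mu_i^+\mu_i^-=0$ gives
\[
I_i+W_S=(\Phi_S+\delta+\mu_i^+)(\Psi_S+\delta+\mu_i^-).
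\]
Let $\bar h\leq s\leq s_{n+1}$. The first factor is at least $\delta$. By~\eqref{eq.parts}, \eqref{eq.small} and Lemma~\ref{lem.mass}, it is also at least $\sum_{j\in S+i}\phi_j(s)\geq\theta\Phi_{S+i}(s-\bar h)$. Averaging these two bounds, and treating the second factor likewise, we get
\be\label{eq.in}
I_i(s)\geq\frac{\theta^2}4W_{S+i}(s-\bar h)-W_S(s).
\ee

\textbf{Step 2: accounting for the debts.}
The functions
\[
d_{ji}(s)=\max_{s\leq s'\leq T}\int_s^{s'}(b_{ji}-Kb_{ij})\,dr
\]
are Lipschitz, take values in $[0,D]$, and vanish unless $\{i,j\}\in E$. The sum $d_{ji}(s)+\int_0^s(b_{ji}-Kb_{ij})\,dr$ is non-increasing, so $\dot d_{ji}\leq Kb_{ij}-b_{ji}$. Put
\[
\Gamma_S=De(S)+\sum_{j\in S,\,i\notin S}d_{ji},\qquad Y_S=e^{-\Gamma_S}W_S.
\]
Adding $i$ to $S$ replaces the term $d_{ji}$ of each link between $i$ and $S$ by $D$, and adds nonnegative terms. Therefore $0\leq\Gamma_S\leq\Gamma_{S+i}$. Since $\dot\Gamma_S\leq mK\bar a$, it follows that
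\[
\Gamma_S(s)\leq\Gamma_{S+i}(s-\bar h)+mK\bar a\bar h.
\]
When we differentiate $Y_S$ and use~\eqref{eq.W}--\eqref{eq.in}, the terms with $b_{ji}$ cancel, leaving
\be\label{eq.Y}
\dot Y_S\geq\!\!\sum_{j\in S,\,i\notin S}\!\!b_{ij}\bigl(\vartheta Y_{S+i}(s-\bar h)-(K+1)Y_S\bigr).
\ee

We show by induction on $k=0,\ldots,n-1$ that
\[
Y_S\geq\gamma^ke^{-mD}\ \text{ on $[s_k,s_{n+1}]$ whenever $|S|=n-k$}.
\]
For $k=0$, we have $Y_V=(1+\delta)^2e^{-mD}$. Let $|S|=n-k-1\geq1$ and $w=\sum_{j\in S,i\notin S}b_{ij}$. On $[s_k+\bar h,s_{n+1}]$, inequality~\eqref{eq.Y} and the induction hypothesis give
\[
\dot Y_S\geq w\bigl(\vartheta\gamma^ke^{-mD}-(K+1)Y_S\bigr).
\]
Here $Y_S\geq0$, and the integral of $w$ over $[s_k+\bar h,s_{k+1}]$ is at least $\ve$. Integration completes the induction. For single agents, we conclude that on $[s_{n-1},s_{n+1}]$
\be\label{eq.prod}
(\Phi_j+\delta)(\Psi_j+\delta)\geq(1+C)(1+1/\theta)\delta^2.
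\ee

\textbf{Step 3: the masses must meet.}
On $[s_{n-1},s_n]$, Lemma~\ref{lem.mass}~ii) and~\eqref{eq.small} give $\min(\Phi_j,\Psi_j)\leq\delta/\theta$. By~\eqref{eq.prod}, $\max(\Phi_j,\Psi_j)\geq C\delta>\delta/\theta$. By continuity, the set $S=\{j:\Phi_j<\Psi_j\}$ is constant on this interval. It is neither empty nor $V$, because $\Phi_V=\Psi_V$.

On $[s_{n-1}+\bar h,s_n]$, Lemma~\ref{lem.mass} now shows that
\[
\mu_i=\phi_i-\psi_i\geq\theta C\delta-\frac\delta\theta=\frac{n\delta}{\ve\theta}\qquad(i\notin S),
\]
and, symmetrically, $\mu_j<0$ for $j\in S$. Thus $\dot\Phi_S=\sum_{j\in S,i\notin S}b_{ij}\mu_i$ on this interval, and so $\Phi_S(s_n)\geq n\delta/\theta$. But $\Phi_S(s_n)\leq(n-1)\delta/\theta$. This contradiction proves the claim.

By Lemma~\ref{lem.mass}~iii) and Proposition~\ref{prop.mono}, $x_u(T)-x_v(T)\leq(1-\delta)\omega(t_p)$ for all $u,v$. For $t\in[T,T+\bar h]$, we have $\dot x_i\leq(\La(T)-x_i)\sum_ja_{ij}$, and hence
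\[
x_i(t)\leq\theta x_i(T)+(1-\theta)\La(T).
\]
Together with the corresponding lower bound, this yields $\omega(T+\bar h)\leq(1-\theta\delta)\omega(t_p)$. The lemma follows with $N=(n+2)\ell$ and $\gamma_0=\theta\delta e^{mD/2}$, which does not depend on $D$. $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.one}}

Moves inside $S$ never decrease $\min_S\rho$, and on every link one of the two moves is legal. So the turns inside $S$ can be set as we wish without decreasing $\min_S\rho$.

For i), take a spanning tree of $S$ rooted at $w$, and give the turn on each tree link to the child. Play $w\leftarrow v$, so that $\rho_w\geq k$. Then play $\text{child}\leftarrow\text{parent}$ along the tree, working away from the root. All red labels in $S$ become at least $k$. Finally, set the turns.

For ii), use induction on $|S|$. If $k\leq0$, only the turns need to be set. Otherwise, the first agent $v$ is red, and by induction a program inside $S-v$ achieves $\min_{S-v}\rho\geq k-\deg_Sv$. Each of the $\deg_Sv$ neighbors of $v$ still has the turn on its link to $v$. Lift $S-v$ once through each of these links, and then set the turns. $\blacksquare$

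\subsection{Proof of Lemma~\ref{lem.two}}

We use induction on $|S|$. If $\min(k,l)\leq0$, saturation proves the statement. This includes the case $|S|=1$. Let $k,l\geq1$. Then $\nu(S)\geq1$, so $S$ contains a cycle and $|S|\geq3$.

Let $X$ be the set of $v\in S$ for which $S-v$ is connected. For $v\in X$, let $\mathcal R_v$ and $\mathcal B_v$ be the classes of $(k,l)$-ladders that begin with $v$ colored red and blue, respectively. By induction, any ladder can be carried to any other in the same class, since a program inside $S-v$ changes neither the labels of $v$ nor the turns on its links. It remains to pass between classes. Let $H$ be the graph on $X$ in which distinct $v,w$ are adjacent when $S-v-w$ is connected.

\textbf{Step 1: passing from $\mathcal R_v$ to $\mathcal B_w$ along an edge of $H$.}
If $\{v,w\}\notin E$, take a ladder beginning with red $v$ and blue $w$. Exchanging these two agents changes neither the demands nor the turns, so no move is needed.

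Let $\{v,w\}\in E$, and put $k'=k-\deg_Sv+1$. Choose a proper ordering of $S-v$ that ends with $w$. Start from the ladder in $\mathcal R_v$ that continues with the blue-first $(k'-1,l)$-ladder of this ordering. Let $Z$ be the tail following its blue agents. Then $Z$ is connected, contains $w$, and carries a $(k'-1,l')$-ladder with $l'\leq0$.

Saturate $Z$, obtaining $\min_Z\rho\geq k'-1$. Since $\rho_v\geq k\geq k'$, we can lift $Z$ through the move $w\leftarrow v$ and restore the original turns inside $Z$. Now $\min_Z\rho\geq k'$, and the blue agents are untouched. The position therefore satisfies the blue-first $(k',l)$-ladder of the same ordering of $S-v$. This ladder exists by (A1).

By induction, a program inside $S-v$ carries it to a $(k',l)$-ladder that begins with blue $w$ and continues with a red-first ladder on $S-v-w$. The parameters of this last ladder are $(k',l-\deg_Sw+1)$. Lowering the second parameter of a red-first ladder only weakens its demands. Hence $S-v-w$ also satisfies a $(k',l-\deg_Sw)$-ladder.

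At this point $\sigma_w\geq l$ and $\rho_v\geq k$. Agent $v$ has the turn on $\{v,w\}$, and the agents of $S-v-w$ have the turns on their links to $v$ and $w$. Since $k'=k-\deg_{S-w}v$, the position satisfies a $(k,l)$-ladder beginning with blue $w$ and red $v$. This ladder belongs to $\mathcal B_w$.

By symmetry of the colors, we can also pass from $\mathcal B_w$ to $\mathcal R_v$.

\textbf{Step 2: $H$ is connected.}
If $S$ has a Hamiltonian cycle, then $X=S$ and consecutive agents of the cycle are adjacent in $H$. Suppose it has none. Every $v\in X$ is a leaf of some spanning tree of $S$, and any two leaves of one spanning tree belong to $X$ and are adjacent in $H$.

Any two spanning trees are joined by a sequence of exchanges, each of which adds a link and deletes another link of the resulting cycle. In an exchange, some leaf is not an endpoint of the added link, since otherwise that link would close a Hamiltonian cycle. This leaf remains a leaf. Consecutive trees thus share a leaf, and $H$ is connected.

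\textbf{Step 3: all classes are reached.}
If some agent has three neighbors in $S$, these three links extend to a spanning tree with at least three leaves. Then $H$ contains a triangle. The same is true if $S$ itself is a triangle. In both cases, any two nodes of $H$ are joined by walks of both parities, and Step~1 connects all classes.

Otherwise, $S$ induces a cycle $v_1,\ldots,v_g$ with $g\geq4$, and $k=l=1$. Start from the ladder with this ordering, red $v_1$ and blue $v_2$. Play
\[
v_3\leftarrow v_2,\ \ldots,\ v_g\leftarrow v_{g-1},\quad v_g\leftarrow v_1,\quad v_2\leftarrow v_1.
\]
All turns are reversed, $\rho_{v_g}\geq1$ and $\sigma_{v_{g-1}}\geq1$. We have passed from $\mathcal R_{v_1}$ to $\mathcal R_{v_g}$. Repeating this around the cycle connects all red classes, and Step~1 connects the blue classes to them. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm.suff}}

The terms of~\eqref{eq.series} are non-increasing, so the series still diverges when restricted to multiples of $N$. Lemma~\ref{lem.contr} gives $\omega(t_{kN})\to0$ as $k\to\infty$, and Proposition~\ref{prop.mono} gives consensus. $\blacksquare$

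\subsection{Proof of Theorem~\ref{thm.example}}

\textbf{Step 1: the programs.}
We find nonempty sets $R,B\subseteq V$, initial turns, and programs $\Pi_1,\Pi_2$ such that $\Pi_1$ followed by $\Pi_2$ is legal, uses every link and restores the turns. They will also satisfy:
\begin{enumerate}[(P1)]
\item if $\min_R\rho\geq\kappa$, this holds again after $\Pi_1$ followed by $\Pi_2$;
\item if $\min_B\sigma\geq\kappa$, this holds again after $\Pi_2$ followed by $\Pi_1$;
\item if $\min_{V\setminus R}\sigma\geq\kappa$, then $\min_B\sigma\geq\kappa$ after $\Pi_1$.
\end{enumerate}

In case a), we have $\kappa\geq1$ and $2\kappa\leq\nu(V)+1$, so $(\kappa,\kappa)$ is admissible for $V$. Let $L_1$ be a blue-first $(\kappa,\kappa)$-ladder, and let $R$ be the tail following its blue agents. Let $L_2$ be a red-first $(\kappa,\kappa)$-ladder, and let $B$ be the tail following its red agents. These two sets may overlap.

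Using Lemma~\ref{lem.two}, let $\Pi_1$ carry $L_1$ to $L_2$ and then saturate $B$ in blue, keeping the turns of $L_2$. On the way, let it visit, for each agent, a ladder in which that agent is last. This forces it to use every link. Let $\Pi_2$ carry $L_2$ to $L_1$ and then saturate $R$ in red, keeping the turns of $L_1$. The hypothesis of each of (P1)--(P3) implies the demands of the starting ladder in the color concerned. Labels of that color do not depend on those of the other, so (P1)--(P3) hold.

In case b), let $S_1,S_2$ be the node sets of the two subgraphs, and let $o$ be their common node. Put $R=S_1-o$ and $B=S_2-o$. Take a $(\kappa,0)$-ladder on $S_1$ and a $(0,\kappa)$-ladder on $S_2$, both ending with $o$. Let $\Pi_i$ saturate $S_i$, restore its turns, and then play twice on each of its links. Neither ladder makes a demand on $o$. Moreover, $\Pi_1$ does not touch $B$, and $\Pi_2$ does not touch $R$. Again (P1)--(P3) hold.

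\textbf{Step 2: the weights.}
In round $p$, run $\Pi_1$ and then $\Pi_2$. Realize a move $i\leftarrow j$ by a pause of length $\bar h$, during which all weights vanish, followed by a \emph{pulse} of length $D_p$, during which $a_{ij}=1$ is the only nonzero weight.

The pulses on a link $\{i,j\}$ alternate in direction. Each round contains equally many in the two directions, and at least one of each. So Definition~\ref{def.rounds} holds with $\ve=D_0$. If $i$ has the initial turn, then
\[
0\leq\int_0^t(a_{ij}-a_{ji})\,dr\leq D_p\qquad(t\leq t_{p+1}).
\]
Hence $D(t_p)\leq D_p$ with $K=1$.

\textbf{Step 3: the solutions.}
The value $x_j$ is constant during a pulse $i\leftarrow j$ and the pause before it. Whatever the delays, the pulse therefore acts as the invertible linear map
\be\label{eq.pulse}
x_i\mapsto(1-e^{-D_p})x_j+e^{-D_p}x_i.
\ee
Let $q=e^{-D_p}$, and suppose that $x_k-\xi\leq C'q^{\rho_k}$ for all $k$, with some $\xi$ and $C'>0$. After a pulse $i\leftarrow j$ in round $p$ or later,
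\[
x_i-\xi\leq C'q^{\rho_j}+C'q^{\rho_i+1}\leq2C'q^{\min(\rho_i+1,\rho_j)}.
\]
Thus the bounds persist, with the labels updated by~\eqref{eq.move} and $C'$ doubled. The same is true of bounds $\xi-x_k\leq C'q^{\sigma_k}$.

Let $J$ be the number of moves in a round, let $\Delta_p=2^Je^{-\kappa D_p}$, and let $t_p'$ be the time in round $p$ at which $\Pi_1$ ends. By~\eqref{eq.conv}, there is $p_0$ with $\sum_{p\geq p_0}\Delta_p\leq1/4$. By invertibility, we can choose $x(0)$ so that $x(t_{p_0})$ equals $0$ on $R$ and $1$ elsewhere. From then on, all values stay in $[0,1]$.

Let $p\geq p_0$. At time $t_p$, the red bounds hold with $\xi=\max_Rx(t_p)$, $C'=1$, and labels equal to $\kappa$ on $R$ and $0$ elsewhere. So (P1) gives
\[
\max_Rx(t_{p+1})\leq\max_Rx(t_p)+\Delta_p.
\]
In the same way, (P2) and (P3) give
\[
\begin{gathered}
\min_Bx(t'_{p+1})\geq\min_Bx(t'_p)-\Delta_p,\\
\min_Bx(t'_{p_0})\geq1-\Delta_{p_0}.
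\end{gathered}
\]
Hence $\max_Rx(t_p)\leq1/4$ and $\min_Bx(t_p')\geq1/2$ for all $p\geq p_0$.

If $x(t)$ had a limit, then by~\eqref{eq.pulse} the limits at the two ends of each used link would coincide. The used links connect $V$, so all limits would coincide, contrary to the bounds just obtained. The vectors $x(0)$ that give convergent solutions form a linear subspace, which does not depend on the delays. We have shown that it is proper. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor.windows}}

Statement i) follows from~\eqref{eq.DM} and Theorem~\ref{thm.suff}.

For ii), take the weights of Theorem~\ref{thm.example}~a) with $D_p=2c\ln(p+2)$, which satisfies~\eqref{eq.conv}. On each link, put a window boundary at the midpoint of every pulse except the first. The two integrals over the first window are $D_0$ and $D_0/2$. Over any other window they are $D_p/2$ and $D_{p'}/2$ for some $p$ and $p'\in\{p,p+1\}$. Since $D_{p+1}\leq2D_p$, we may take $K=2$. Moreover, $M_p\leq c\ln p+O(1)$.

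For iii), we use moves~\eqref{eq.move} without regard to turns. Given $Z=\{w_1,\ldots,w_g\}$ and $v\notin Z$, define the following \emph{block}. For $k=1,\ldots,g$, play $w_k\leftarrow v$ and then $w\leftarrow w_k$ for every other $w\in Z$. Finally, play $v\leftarrow w$ for every $w\in Z$. Each ordered pair of distinct agents of $Z+v$ occurs exactly once. If initially $\min_Z\rho\geq k_0$ and $\rho_v\geq k_0+g$, then $\min_Z\rho\geq k_0+k$ after stage $k$. At the end of the block, $\min_{Z+v}\rho\geq k_0+g$.

Choose disjoint sets $R,B$ of $r=\lfloor n/3\rfloor$ agents each. Let $\Pi_1$ start from $Z=V\setminus(R\cup B)$ and adjoin the agents of $R$ to $Z$ one at a time, using one block for each. Let $\Pi_2$ do the same with $B$, starting from the same set $V\setminus(R\cup B)$. Then (P1)--(P3) hold with
\[
\kappa=r(n-2r)+\frac{r(r-1)}2=\Bigl\lfloor\frac{n(n-1)}6\Bigr\rfloor=\Bigl\lfloor\frac m3\Bigr\rfloor,
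\]
where the second equality is checked for each residue of $n$ modulo $3$.

In round $p$, realize the moves by pauses and pulses of length $D_p=c\ln(p+2)$, as before. The blocks are windows common to all links, with $K=1$ and $M_p\leq D_p$. The links used in each round connect $V$, and~\eqref{eq.conv} holds because $c\kappa>1$. Step~3 of the preceding proof applies without change. $\blacksquare$

\end{document}
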